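\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ubar}{\overline{U}}
\newcommand{\Wbar}{\overline{W}}
\newcommand{\odds}{\operatorname{odds}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The identified set of the incremental effect curve,\\ with many time points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the incremental effect curves that are compatible with longitudinal data when unmeasured confounders, which may persist and evolve, change the odds of each of $T$ treatments by a factor of at most $\Gamma$. We show that the sharp bounds at each increment lie within $0.61(\Gamma-1)\sqrt T$ of a backward recursion on quantile functions. We then show that the bounds at different increments can be approached independently. On a grid of increments, any values that lie inside the pointwise bounds by an explicit margin, which does not depend on $T$, are produced exactly by one confounding mechanism. Both results hold for every observed distribution with outcome in $[0,1]$, without positivity, under the marginal sensitivity model and under Rosenbaum's model. When $\Gamma-1$ is of order $1/T$, the scale on which the bounds have a nontrivial limit, the identified set is therefore asymptotically the whole band given by the recursion, at every resolution coarser than $T^{-1/2}$. Neither the error rate nor the resolution can be improved. For processes that forget their past, we obtain closed-form limits of the sharp bounds. For a fixed number of time points, we give an exact dual problem and valid confidence bounds.
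\end{abstract}

\section{Introduction}

Causal conclusions from a longitudinal study usually require that every treatment decision be unconfounded given the recorded history. Sensitivity analysis replaces this requirement by a limit on how far unmeasured variables can move the odds of treatment. The two standard limits are the model of \citet{rosenbaum2002} and the marginal sensitivity model of \citet{tan2006}. With one time point, bounds and estimators are given by \citet{yadlowsky2022} for the first model and by \citet{dorn2023} for the second.

Less is known with several time points. \citet{tan2025} obtains sharp bounds for static treatment sequences under the marginal model. \citet{namkoong2020} allow randomized policies under Rosenbaum's model, but derive their bounds with only one decision confounded. Robust dynamic programming applies when the confounders have no memory \citep{brunssmith2021,brunssmith2023,kausik2024,alvarez2026}, a condition that excludes a fixed trait such as frailty. We know of no sharp bounds in the literature for a randomized policy when a persistent confounder acts on every decision.

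This is the case that matters for incremental interventions \citep{kennedy2019}. They multiply each odds of treatment by a factor $\delta$, and they are particularly useful in long studies, where almost nobody follows a given static sequence \citep{kim2021}. \citet{levis2024} derive sharp bounds for them at one time point. \citet{shen2026} treat Rosenbaum's model at one time point and formulate a longitudinal problem, and their paper raises three questions. First, how can the longitudinal bounds be computed and estimated? They leave this open. Second, does a soft intervention give shorter bounds than a static one? At one time point they find no general ordering. Third, which \emph{curves} $\delta\mapsto\psi(\delta)$ are compatible with the data? They measure robustness by the smallest $\Gamma$ at which a horizontal line fits between the pointwise bounds, but pointwise bounds do not say whether any confounder produces that line.

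In this paper we answer these questions for long studies. Theorem~\ref{thm:point} computes the sharp bounds up to an error of order $(\Gamma-1)\sqrt T$, while their length is typically of order $(\Gamma-1)T$. Theorem~\ref{thm:joint} shows that the joint identified set nearly fills the product of the pointwise intervals. Together they determine the identified set of the curve (Corollary~\ref{cor:main}), and they show that the horizontal line criterion is asymptotically sharp, although it can be arbitrarily conservative when $T=1$. We also describe the length of the bounds, find their limits, and construct confidence bounds for fixed $T$.

The main new tool is a coupling (Lemma~\ref{lem:transfer}). It changes the way in which treatments reveal information about the confounder, while keeping the observed distribution exactly fixed. Several other ingredients are borrowed. Threshold confounders, and the piecewise linear function in the proof of Lemma~\ref{lem:solve}, come from \citet{dorn2023} and \citet{tan2025}. Recursions on outcome distributions are familiar from \citet{bellemare2017}, and \citet{shahn2026} couples counterfactual branches recursively to bound oracle strategies. The $\sqrt T$ rate and our Gaussian limit parallel composition theorems in differential privacy \citep{dwork2010,dong2022}.

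\section{Preliminaries}

In this section we set out the data structure, the intervention and the two sensitivity models.

We observe $Z=(X_1,A_1,\dots,X_T,A_T,Y)\sim P$, with covariates $X_t$, treatments $A_t\in\{0,1\}$ and outcome $Y=X_{T+1}\in[0,1]$. All variables take values in standard Borel spaces. Overlines denote histories, $H_t=(\overline X_t,\overline A_{t-1})$, and $\pi_t=P(A_t=1\mid H_t)$. For a probability $p$ we write $p(1)=p$ and $p(0)=1-p$. The incremental intervention treats at time $t$ with probability
\[
q_t=\frac{\delta\pi_t}{\delta\pi_t+1-\pi_t},\qquad \delta\in(0,\infty).
\]
Let $P_\delta$ be the law obtained from $P$ by replacing each $\pi_t$ with $q_t$, and let $\E_\delta$ be its expectation. Without unmeasured confounding the effect is the g-formula value $\psi_0(\delta)=\E_\delta Y$ \citep{robins1986}.

\begin{definition}\label{def:model}
A \emph{confounding mechanism} is a law $\PP$ of $(X_1,U_1,A_1,\dots,X_T,U_T,A_T,Y)$ under which $Z\sim P$. Write $G_t=(H_t,\Ubar_t)$ and $e_t=\PP(A_t=1\mid G_t)$. An \emph{envelope} is a family of functions $\Gamma_t^\pm(H_t)\in[1,\Gamma]$. The mechanism obeys the envelope if
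\[
\odds(\pi_t)/\Gamma_t^-\le \odds(e_t)\le \Gamma_t^+\odds(\pi_t),\qquad t=1,\dots,T.
\]
The \emph{marginal sensitivity model} requires this with $\Gamma_t^\pm\equiv\Gamma$. \emph{Rosenbaum's model} requires it for some envelope with $\Gamma_t^-\Gamma_t^+\equiv\Gamma$. The incremental effect $\psi(\delta)$ is the mean of $Y$ under the law $\QQ_\delta$ obtained from $\PP$ by replacing each $e_t$ with $q_t(H_t)$.
\end{definition}

The last sentence expresses consistency and sequential exchangeability given $G_t$. Since $\pi_t$ is an average of $e_t$, our form of Rosenbaum's model is the usual one: two units with the same history have odds of treatment within a factor $\Gamma$. The dimension and dynamics of the $U_t$ are unrestricted, and $\pi_t$ may equal $0$ or $1$. Under either model, the sharp bounds $\psi^-(\delta)$ and $\psi^+(\delta)$ are the infimum and supremum of $\psi(\delta)$ over all permitted mechanisms.

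\begin{remark}
The longitudinal formulation of \citet{shen2026} restricts each potential outcome separately and evaluates the intervention probabilities at the observed history. Here one confounder process serves all treatment sequences, as in their single time point model. As in \citet{kennedy2019}, $q_t$ is evaluated along the history that the intervention generates.
\end{remark}

Throughout, $\eps=\Gamma-1$. Put $\beta_t=(e_t-\pi_t)/\{\pi_t(1-\pi_t)\}$, so that
\begin{equation}\label{eq:ratio}
e_t(a)/\pi_t(a)=1+\beta_t(a-\pi_t).
\end{equation}
Obeying an envelope means that $\beta_t\in[-\beta_t^-,\beta_t^+]\subseteq[-\eps,\eps]$, where
\[
\beta_t^+=\frac{\Gamma_t^+-1}{1+(\Gamma_t^+-1)\pi_t},\qquad
\beta_t^-=\frac{\Gamma_t^--1}{1+(\Gamma_t^--1)(1-\pi_t)}.
\]
Where $\pi_t\in\{0,1\}$ we set $\beta_t=\beta_t^\pm=0$.

\section{Time-varying sensitivity analysis}

In this section we state the main results. We begin with one increment, pass to the curve, and then study the length and the limits of the bounds. Proofs are in the appendix.

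\subsection{Identification of bounds}

Fix an envelope. Let $\lambda_t^-\le1\le\lambda_t^+$ be the smallest and largest values of $1+\beta(q_t-\pi_t)$ over $\beta\in[-\beta_t^-,\beta_t^+]$. Define an increasing bijection of $[0,1]$, depending on $H_t$, by
\begin{equation}\label{eq:k}
k_t(r)=\min\{\lambda_t^+r,\ 1-\lambda_t^-(1-r)\}.
\end{equation}

\begin{definition}\label{def:rec}
Set $V_{T+1}(r\mid H_{T+1})=Y$ for $r\in(0,1)$, and let $\xi$ be an independent uniform variable. For $t=T,\dots,1$, let $W_t(\cdot\mid h,a)$ be the quantile function of $V_{t+1}(\xi\mid H_{t+1})$ under $P$ given $H_t=h$ and $A_t=a$, and set
\begin{equation}\label{eq:rec}
V_t(r\mid h)=q_t\,W_t\{k_t(r)\mid h,1\}+(1-q_t)\,W_t\{k_t(r)\mid h,0\}.
\end{equation}
Put $\Psi^+(\delta)=\E\int_0^1V_1(r\mid X_1)\,dr$ under the marginal model. Under Rosenbaum's model, take the supremum of this quantity over the permitted envelopes. Let $\Psi^-(\delta)$ be one minus the value of $\Psi^+(\delta)$ for the outcome $1-Y$.
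\end{definition}

Each step mixes distributions over the next covariate, averages quantiles over the treatment, and raises the quantile level.

\begin{theorem}\label{thm:point}
Under either model, for every $P$, $T$, $\Gamma$ and $\delta$,
\[
|\psi^\pm(\delta)-\Psi^\pm(\delta)|\le 0.61\,\eps\sqrt T .
\]
More generally, let $q_t(H_t)$ be any policy with $q_t=\pi_t$ wherever $\pi_t\in\{0,1\}$. If $\sum_tq_t(1-q_t)\le v$ almost surely, the error is at most $1.21\,\eps\sqrt v$.
\end{theorem}

For a static sequence $v=0$, and under the marginal model \eqref{eq:rec} is a rewriting of the bound of \citet{tan2025}. The substance of the theorem is the randomized case, in which the worst confounder faces a conflict. To exploit decision $t$, it should make the prospects of a unit under $A_t=1$ and $A_t=0$ negatively dependent. To exploit earlier decisions, it should make them positively dependent, so that units differ as much as possible. The recursion always makes the second choice. The theorem shows that this is accurate to order $\eps\sqrt T$, where a comparison made one step at a time would give only $\eps T$.

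\subsection{Identification of the curve}

Fix increments $\delta_1<\dots<\delta_J$ in $[1/B,B]$, with $J\ge2$ and $\log(\delta_{j+1}/\delta_j)\ge\Delta$. Let $\mathcal I$ be the set of vectors $\{\psi(\delta_1),\dots,\psi(\delta_J)\}$ that are produced by a single permitted mechanism. Define
\begin{equation}\label{eq:eta}
\eta=\inf_{\kappa>0}\Big[(B+1)\,\eps\,(\kappa+\tfrac14)+2\exp\{-\kappa\Delta^2/(8B)\}\Big].
\end{equation}
This does not depend on $P$, $T$ or $J$. If $x=\eps/\Delta^2\le1/2$, the choice $\kappa=8B\Delta^{-2}\log(1/x)$ gives $\eta\le C_B\,x\log(1/x)$, with $C_B$ depending only on $B$.

\begin{theorem}\label{thm:joint}
Under either model, for every $P$, $T$ and $\Gamma$:
\begin{enumerate}
\item[(i)] every point of $\prod_j[\psi^-(\delta_j),\psi^+(\delta_j)]$ is at distance at most $\eta$ from $\mathcal I$ in the maximum norm;
\item[(ii)] if $\psi^-(\delta_j)+\eta<y_j<\psi^+(\delta_j)-\eta$ for all $j$, then $(y_1,\dots,y_J)\in\mathcal I$.
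\end{enumerate}
\end{theorem}

The reason is that the first few treatments of a unit reveal which increment is in force. A mechanism can leave these treatments unconfounded at little cost, and afterwards act on different treatment histories in different ways. Combining the two theorems gives our main conclusion.

\begin{corollary}\label{cor:main}
Under either model, the Hausdorff distance in the maximum norm satisfies
\[
d_H\Big(\mathcal I,\ \prod_{j=1}^J[\Psi^-(\delta_j),\Psi^+(\delta_j)]\Big)\le0.61\,\eps\sqrt T+\eta .
\]
If $B$ is fixed, $\eps=O(1/T)$ and $\Delta\sqrt T\to\infty$, this tends to zero uniformly over all observed distributions.
\end{corollary}

The resolution $T^{-1/2}$ is the finest possible. Under any mechanism, $d\psi/d\log\delta$ is the covariance of $Y$ and $\sum_t(A_t-q_t)$ under $\QQ_\delta$, so its absolute value is at most $\sqrt T/4$. Two increments whose logarithms differ by $o(T^{-1/2})$ therefore have asymptotically equal effects, however wide their intervals are.

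Theorem~\ref{thm:joint} also justifies the horizontal line criterion in long studies. Consider the overlap $\min_j\psi^+(\delta_j)-\max_j\psi^-(\delta_j)$. If it is negative, no mechanism makes the curve flat on the grid. If it exceeds $2\eta$, some mechanism makes the curve exactly flat there.

\begin{remark}\label{rem:one}
At $T=1$ the criterion can be arbitrarily conservative. Take two equally likely strata with distinct treatment odds $o_1,o_2$, and a binary outcome. Let $Y=A$ with probability $1-\alpha$ in each arm of the first stratum, and with probability $\alpha$ in each arm of the second. Every compatible curve has the form $c-\frac12\sum_i\tau_i/(1+\delta o_i)$, where $\tau_i$ is the average effect in stratum $i$. Clearing denominators shows that it takes the same value at three increments only if $\tau_1=\tau_2=0$. Since $\tau_1\ge1-2\Gamma\alpha$, this requires $\Gamma\ge1/(2\alpha)$. Yet $\psi_0\to1/2$ uniformly as $o_2\to o_1$, so on a fixed grid a horizontal line eventually fits between the bounds for any given $\Gamma>1$.
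\end{remark}

\subsection{Length of the bounds}

The length is governed by the total shift in treatment probabilities, $D=\sum_t|q_t-\pi_t|$. It satisfies $D\le T|\log\delta|/4$.

\begin{proposition}\label{prop:length}
Under either model, $0\le\Psi^+(\delta)-\psi_0(\delta)\le\frac12\eps\,\E_\delta D$. Under the marginal model, if $Y$ is binary and $\sigma\le P(Y=1\mid H_T,A_T)\le1-\sigma$, then also
\[
\Psi^+(\delta)-\psi_0(\delta)\ge\tfrac12\sigma\,\E_\delta\min(1,\eps D/\Gamma).
\]
The same bounds hold for $\psi_0(\delta)-\Psi^-(\delta)$.
\end{proposition}

For fixed $\delta\ne1$ and propensity scores away from $0$ and $1$, $D$ is of order $T$. For outcomes as in the proposition and $\eps=O(1/T)$, the relative error in Theorem~\ref{thm:point} is then $O(T^{-1/2})$.

As an example, let $A_1,\dots,A_T,Y$ be independent fair coins, and use the marginal model. Then $\lambda_t^\pm$ are constant, $k_t$ has its kink at $1/2$, and the recursion gives
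\begin{equation}\label{eq:coin}
\Psi^+(\delta)=1-\frac12\left(1+\frac{\Gamma-1}{\Gamma+1}\cdot\frac{|\delta-1|}{\delta+1}\right)^{-T}.
\end{equation}
By Theorem~\ref{thm:point} and monotonicity in $\Gamma$, the sharp interval at a fixed $\delta\ne1$ shrinks to a point if $\eps T\to0$ and tends to $[0,1]$ if $\eps T\to\infty$. This is why $\eps\asymp1/T$ is the scale of interest. For any static sequence, the sharp bound is \eqref{eq:coin} with $|\delta-1|/(\delta+1)$ replaced by $1$. In a long study the soft intervention thus tolerates a value of $\eps$ that is larger by the factor $(\delta+1)/|\delta-1|$. Bounding each static sequence separately and averaging would lose all of this gain.

\subsection{Limits with many time points}

The bounds have closed forms when the distant past has little influence on the final outcome. Consider a sequence of problems in which $P$, $\Gamma$ and $\delta$ may depend on $T$. Let $V_t^0$ denote the recursion \eqref{eq:rec} with $k_t(r)=r$, and let $\|\cdot\|_1$ be the norm of $L^1(0,1)$.

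\begin{assumption}[Forgetting]\label{as:forget}
There are times $t_0\le T+1$ with $\eps(T+1-t_0)\to0$, and nonrandom nondecreasing functions $F=F_T$ from $(0,1)$ to $[0,1]$, such that $\E_\delta\|V^0_{t_0}(\cdot\mid H_{t_0})-F\|_1\to0$.
\end{assumption}

This restricts only the observed distribution. Suppose, for instance, that the observed process is Markov in $X_t$, and that at each time $t<T$ any two transition laws $P(\cdot\mid X_t=x,A_t=a)$ are within total variation $1-\alpha$, for a fixed $\alpha>0$. Each of these backward steps then shrinks the $L^1$ diameter of $\{V_t^0(\cdot\mid x)\}_x$ by the factor $1-\alpha$. If $\eps\to0$, the assumption holds with $T-t_0\to\infty$ slowly.

\begin{theorem}\label{thm:limit}
Under the marginal model, suppose that Assumption~\ref{as:forget} holds and that $\eps^2T$ and $\eps T|\log\delta|$ are bounded. Then, as $T\to\infty$,
\[
\psi^\pm(\delta)-\int_0^1F\big[\mathcal K\{\mathcal K^{-1}(r)\pm\mu\}\big]\,dr\longrightarrow0
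\]
in each of the following cases, where convergence to the constant limit is in $P_\delta$-probability:
\begin{enumerate}
\item[(a)] $\eps^2T\to0$ and $\eps D\to\mu$, with $\mathcal K$ the standard Laplace distribution function;
\item[(b)] $\eps T|\log\delta|\to0$ and $\eps^2\sum_t\pi_t(1-\pi_t)\to\mu^2$ with $\mu>0$, with $\mathcal K=\Phi$ the standard normal distribution function.
\end{enumerate}
\end{theorem}

Case (a) covers fixed $\delta\ne1$ with $\eps\asymp1/T$. Case (b) covers $\log\delta=o(T^{-1/2})$, where the bounds stay informative under the much stronger confounding $\eps\asymp T^{-1/2}$. It also shows that the rate in Theorem~\ref{thm:point} is optimal. In the coin example with $\delta=1$ and $\eps\sqrt T\to2\mu$, we have $\Psi^+=1/2$ and $\psi^+\to\Phi(\mu)$. Taking $\mu$ small, the constant $0.61$ cannot be replaced by $0.19$.

\section{Estimation and inference}\label{sec:est}

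In this section we fix $T$ and work under the marginal model. The approximations above can be poor in a short study, and Remark~\ref{rem:one} shows that contrasts along the curve should then be bounded directly. We give an exact dual for this purpose and build a confidence bound from it.

\subsection{Dual problem}

For $w\in\mathbb R^J$, let $S(w)$ be the sharp upper bound on $\sum_jw_j\psi(\delta_j)$. For $u\in\{-1,1\}^T$ put $e_t^{u}=\Gamma^{u_t}\pi_t/(\Gamma^{u_t}\pi_t+1-\pi_t)$. For bounded measurable functions $g=(g_1,\dots,g_T)$ define
\[
\varphi_u(Z;\pi,g)=Y\sum_jw_j\prod_t\Big(\frac{\delta_j}{\Gamma^{u_t}}\Big)^{A_t}\frac{\Gamma^{u_t}\pi_t+1-\pi_t}{\delta_j\pi_t+1-\pi_t}-\sum_tg_t(H_t,\overline u_t)(A_t-e_t^u).
\]
This is an augmented inverse weighted score that treats $e^u_t$ as the true propensity score.

\begin{proposition}\label{prop:dual}
For every $P$, $T$ and $\Gamma$, we have $S(w)=\inf_g\E\max_u\varphi_u(Z;\pi,g)$.
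\end{proposition}

\subsection{Estimator}

Every $g$ gives a valid bound, a feature of dual problems exploited by \citet{ji2023}. To allow for estimated propensity scores, fix $\zeta>0$ and replace the maximum by
\[
f(Z;\pi,g)=\zeta\log\sum_u\exp\{\varphi_u(Z;\pi,g)/\zeta\}.
\]
Then $S_\zeta(g)=\E f(Z;\pi,g)$ is convex in $g$, and $S(w)\le\inf_gS_\zeta(g)\le S(w)+\zeta T\log2$.

On a training sample, construct $\widehat\pi_t\in[0,1]$, and choose $\widehat g$ by minimizing the empirical mean of $f$ over some class. Then estimate $r_t(H_t)=\E\{\partial_{\pi_t}f(Z;\widehat\pi,\widehat g)\mid H_t\}$ by regression. On an independent sample of size $n$, let $\widehat S$ and $\widehat\sigma^2$ be the sample mean and variance of
\begin{equation}\label{eq:score}
f(Z;\widehat\pi,\widehat g)+\sum_t\widehat r_t(H_t)(A_t-\widehat\pi_t).
\end{equation}

\begin{proposition}\label{prop:est}
Suppose that $\widehat g$ and $\widehat r$ are bounded by a constant, that the variance of \eqref{eq:score} given the training sample is bounded away from zero, and that, in $L^2(P)$ norms,
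\[
\sum_t\|\widehat\pi_t-\pi_t\|\big(\|\widehat\pi_t-\pi_t\|+\|\widehat r_t-r_t\|\big)=o_P(n^{-1/2}).
\]
Then $\sqrt n\{\widehat S-S_\zeta(\widehat g)\}/\widehat\sigma\leadsto N(0,1)$. Hence $\widehat S+\Phi^{-1}(1-\alpha)\widehat\sigma/\sqrt n$ is an asymptotically valid $1-\alpha$ upper confidence bound for $S(w)$, however well or badly $\widehat g$ is chosen.
\end{proposition}

\section{Discussion}

In this paper we determined what bounded sequential confounding can do to an incremental effect curve in a long study. On the scale $\Gamma-1\asymp1/T$, and up to vanishing errors, it can produce any values inside the band \eqref{eq:rec} on a grid coarser than $T^{-1/2}$, and no values outside it. On such a grid, a feature such as monotonicity or convexity is therefore robust essentially only when the band itself forces it.

Some questions remain. When $\eps$ and $\log\delta$ are both of order $T^{-1/2}$, we have no closed form that interpolates between the two limits in Theorem~\ref{thm:limit}. Under Rosenbaum's model, the recursion must still be maximized over one number at each history. Finally, the estimator of Section~\ref{sec:est} sums over $2^T$ terms and is analysed only for fixed $T$. Inference for the recursion with $T$ growing is open.

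\appendix
\section{Appendix}

\subsection{Three lemmas}

Fix an envelope and a policy $q$ as in Theorem~\ref{thm:point}. We write $P_\delta$ for its g-formula law even if it is not incremental. By \eqref{eq:ratio}, observing $A_t=a$ multiplies the conditional density of the confounder by $1+\beta_t(a-\pi_t)$. We enlarge the problem by allowing other factors.

A \emph{tilt} is a sequence of bounded measurable functions $c_t(H_t,a)$ such that $1+\beta c_t$ is bounded away from zero for $\beta\in[-\beta_t^-,\beta_t^+]$. The \emph{true tilt} is $a-\pi_t$, and the \emph{averaged tilt} is $q_t-\pi_t$. For both, $1+\beta c_t\ge1/\Gamma$.

Consider a law $\QQ$ of $G_{T+1}=(X_1,U_1,A_1,\dots,X_T,U_T,A_T,Y)$, together with functions $\beta_t(G_t)\in[-\beta_t^-,\beta_t^+]$. Put
\[
\ell_t=\prod_{s<t}\{1+\beta_sc_s(H_s,A_s)\},
\]
and let $\LL_t$ be the law of $G_t$ under $\QQ$, weighted by $\ell_t$. We call $(\QQ,\beta)$ a \emph{$c$-system} if
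\begin{enumerate}
\item[(S1)] $\QQ(A_t=1\mid G_t)=q_t$ for $t\le T$;
\item[(S2)] $H_t$ has the same law under $\LL_t$ as under $P_\delta$ for $t\le T+1$;
\item[(S3)] $\E_{\LL_t}(\beta_t\mid H_t)=0$ for $t\le T$.
\end{enumerate}
Its \emph{value} is $\E_\QQ Y$. The three conditions at time $t$ imply that $(H_t,A_t)$ has its $P_\delta$ law under $\LL_{t+1}$, and that
\begin{equation}\label{eq:post}
\LL_{t+1}(d\overline u_t\mid h,a)=\{1+\beta_tc_t(h,a)\}\,\LL_t(d\overline u_t\mid h).
\end{equation}
Since $\ell_{t+1}$ is a function of $(G_t,A_t)$, the kernel from $(G_t,A_t)$ to $G_{t+1}$ is the same under $\QQ$ and $\LL_{t+1}$.

\begin{lemma}\label{lem:equiv}
The values of systems with the true tilt are exactly the effects of mechanisms that obey the envelope.
\end{lemma}

\begin{proof}
Given a mechanism, let $\QQ$ be its interventional law. On $G_t$ it has density $\prod_{s<t}q_s(A_s)/e_s(A_s)$ with respect to $\PP$. By \eqref{eq:ratio}, $\LL_t=\rho_t\PP$, where $\rho_t=\prod_{s<t}q_s(A_s)/\pi_s(A_s)$ is a function of $H_t$. This gives (S2), and (S3) follows from $\E_\PP(e_t\mid H_t)=\pi_t$.

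Conversely, given a system, define $\PP$ by replacing $q_t$ with $e_t=\pi_t+\pi_t(1-\pi_t)\beta_t$. If a treatment with $q_t(A_t)=0$ occurs, continue from then on with the kernels of $P$ and no confounding. Again $\LL_t=\rho_t\PP$. Suppose that $H_t$ has its $P$ law under $\PP$, as it does for $t=1$. Then $\PP(A_t=1\mid H_t)=\pi_t$, by (S3) where $\rho_t>0$ and by construction elsewhere. Next, $H_{t+1}$ has its $P$ law, by (S2) where $\rho_{t+1}>0$ and by construction elsewhere. By induction $Z\sim P$. The interventional law of this mechanism is $\QQ$.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $(\QQ,\beta)$ be a $c$-system and let $c'$ be another tilt. Put $\ell'_t=\prod_{s<t}(1+\beta_sc'_s)$ and $m_t=\min_{s\le t}\ell_s/\ell'_s$. There is a $c'$-system whose value differs from $\E_\QQ Y$ by at most $1-\E_\QQ m_{T+1}$.
\end{lemma}

\begin{proof}
In the new system, the latent variable at time $t$ has two parts. One is a \emph{label} $\widetilde U_t$, which takes values in the space of $\Ubar_t$. The other records whether the unit is still \emph{intact}. Write $\widetilde G_t=(H_t,\widetilde U_t)$. The new coefficient is $\beta_t(\widetilde G_t)$, and $\widetilde\ell_t$ is the corresponding product for the tilt $c'$. We maintain two properties:
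\begin{enumerate}
\item[(a)] the law of $\widetilde G_t$, weighted by $\widetilde\ell_t$, is $\LL_t$;
\item[(b)] on the event that the unit is intact, $\widetilde G_t$ has the subprobability law $m_t\QQ$, and $\widetilde\ell_t=\ell'_t(\widetilde G_t)$.
\end{enumerate}
At $t=1$, draw $\widetilde G_1$ from $\QQ$ and declare the unit intact.

At time $t$, draw $A_t$ with probability $q_t(H_t)$, independently of the latent past. By (a), the law of $(\widetilde G_t,A_t)$ weighted by $\widetilde\ell_{t+1}$ is
\[
\nu'=q_t(a)(1+\beta_tc_t')\,\LL_t .
\]
We shall change labels so that it becomes
\[
\nu=q_t(a)(1+\beta_tc_t)\,\LL_t=\ell_{t+1}\QQ .
\]
By (S3), $\nu$ and $\nu'$ have the same $(H_t,A_t)$ marginal.

Let an intact unit remain intact with probability $m_{t+1}/m_t$, which is a function of $(\widetilde G_t,A_t)$. By (b), the units that remain intact have law $m_{t+1}\QQ$ and weighted law
\[
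\alpha=\ell'_{t+1}m_{t+1}\QQ\le\ell_{t+1}\QQ=\nu .
\]
They keep their labels. All other units together have weighted law $\nu'-\alpha$. This has the same $(H_t,A_t)$ marginal as the nonnegative measure $\nu-\alpha$. Give each of these units a new label, drawn from the conditional distribution of $\nu-\alpha$ given $(H_t,A_t)$. The weight $\widetilde\ell_{t+1}$ was fixed before this draw. The weighted law of these units therefore becomes $\nu-\alpha$, and that of all units becomes $\nu$.

Now apply the kernel of $\QQ$ from $(G_t,A_t)$ to $G_{t+1}$, with the current label in place of $\Ubar_t$. This defines $\widetilde G_{t+1}$, and (a) and (b) hold at $t+1$.

The new process satisfies (S1) by construction, and (S2) and (S3) by (a). By (b), the old and new laws of $Y$ dominate a common measure of mass $\E_\QQ m_{T+1}$. Since $0\le Y\le1$, the claim follows.
\end{proof}

Write $\preceq$ for the increasing convex order, under which $\E\phi(R)\le\E\phi(R')$ for all nondecreasing convex $\phi$. It is equivalent to the ordering of the integrals of the two quantile functions over $(r,1)$, for every $r$ \citep[Section~4.A]{shaked2007}. Such a tail integral equals $\max\{\E(\chi R):0\le\chi\le1,\ \E\chi=1-r\}$, and so it is subadditive in $R$.

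\begin{lemma}\label{lem:solve}
Suppose that $c_t$ does not depend on $a$ for $t\ge t_0$. For these $t$, define $V_t$ by \eqref{eq:k} and \eqref{eq:rec}, taking $\lambda_t^\pm$ to be the extreme values of $1+\beta c_t$. Write $Y_t=\E_\QQ(Y\mid G_t)$.
\begin{enumerate}
\item[(i)] In every $c$-system, $Y_{t_0}\preceq V_{t_0}(\xi\mid H_{t_0})$ under $\LL_{t_0}$ given $H_{t_0}$.
\item[(ii)] Suppose that a process is defined up to $G_{t_0}$, and satisfies (S1)--(S3) before $t_0$ and (S2) at $t_0$. Suppose also that $G_{t_0}$ contains a variable $\xi_{t_0}$ that is uniform given $H_{t_0}$ under $\LL_{t_0}$. Then the process extends to a $c$-system with $Y_{t_0}=V_{t_0}(\xi_{t_0}\mid H_{t_0})$.
\end{enumerate}
In particular, the largest value of a system with the averaged tilt is $\E\int_0^1V_1(r\mid X_1)\,dr$.
\end{lemma}

\begin{proof}
(i) We use backward induction; the claim is trivial at $T+1$. Fix $H_t=h$, and put $\nu=\LL_t(\cdot\mid h)$ and $\lambda=1+\beta_tc_t$. For each $a$ with $q_t(a)>0$, let $Y_{t,a}=\E_\QQ(Y_{t+1}\mid G_t,A_t=a)$. Under $\LL_{t+1}$ given $(h,a)$, the latent history has law $\lambda\nu$ by \eqref{eq:post}, and $X_{t+1}$ has its observed conditional law by (S2). Jensen's inequality and the induction hypothesis give
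\[
Y_{t,a}\preceq W_t(\xi\mid h,a)\qquad\text{under }\lambda\nu .
\]
The measure $\lambda\nu$ is the same for both values of $a$. Since $Y_t=\sum_aq_t(a)Y_{t,a}$, subadditivity of tail integrals gives $Y_t\preceq\Wbar_t(\xi)$ under $\lambda\nu$, where $\Wbar_t=\sum_aq_t(a)W_t(\cdot\mid h,a)$.

If $\lambda_t^+=1$ or $\lambda_t^-=1$, then $k_t$ is the identity, $\lambda=1$ by (S3), and we are done. Otherwise let $r_0$ be the kink of $k_t$, and let $\phi$ be nondecreasing and convex. Put $b=\phi[\Wbar_t\{k_t(r_0)\}]$ and $\gamma(x)=\max(x/\lambda_t^-,x/\lambda_t^+)$. The function $\gamma$ is increasing and convex, so
\begin{align*}
\E_\nu\phi(Y_t)&=b+\E_{\lambda\nu}\frac{\phi(Y_t)-b}{\lambda}\le b+\E_{\lambda\nu}\,\gamma\{\phi(Y_t)-b\}\\
&\le b+\int_0^1\gamma\big[\phi\{\Wbar_t(s)\}-b\big]\,ds=\int_0^1\phi\big[\Wbar_t\{k_t(r)\}\big]\,dr .
\end{align*}
For the last equality, note that $k_t^{-1}$ has slope $1/\lambda_t^+$ below $k_t(r_0)$, where the argument of $\gamma$ is nonpositive. It has slope $1/\lambda_t^-$ above that point, where the argument is nonnegative. Since $V_t=\Wbar_t\circ k_t$, the induction is complete.

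(ii) Suppose that $\xi_t$ is uniform given $H_t$ under $\LL_t$. Choose $\beta_t$ so that $1+\beta_tc_t=k_t'(\xi_t)$, taking $\beta_t=0$ if $k_t$ is the identity. This lies in the permitted interval, and (S3) holds because $\int_0^1k_t'=1$. By \eqref{eq:post}, $k_t(\xi_t)$ is uniform given $(H_t,A_t)$ under $\LL_{t+1}$.

For each $(h,a)$, form an auxiliary law as follows. Draw $X_{t+1}\sim P(\cdot\mid h,a)$ and an independent uniform $\xi_{t+1}$, and let $s$ be the randomized probability integral transform of $V_{t+1}(\xi_{t+1}\mid H_{t+1})$. Then $s$ is uniform, and $V_{t+1}(\xi_{t+1}\mid H_{t+1})=W_t(s\mid h,a)$ almost surely.

In the system, draw $(X_{t+1},\xi_{t+1})$ from the auxiliary conditional law given $s=k_t(\xi_t)$. Under $\LL_{t+1}$ the pair then has its auxiliary law. Thus (S2) holds at $t+1$, and $\xi_{t+1}$ is uniform given $H_{t+1}$. Moreover,
\[
V_{t+1}(\xi_{t+1}\mid H_{t+1})=W_t\{k_t(\xi_t)\mid H_t,A_t\}
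\]
almost surely under $\LL_{t+1}$, and hence under $\QQ$. By (S1) and \eqref{eq:rec}, $V_t(\xi_t\mid H_t)$ is a $\QQ$-martingale that ends at $Y$. This proves (ii).

The final statement is the case $t_0=1$, where $\ell_1=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:point}}

It suffices to treat the upper bound for a fixed envelope. Taking suprema then covers Rosenbaum's model, and replacing $Y$ by $1-Y$ covers the lower bound. In a system with either the true or the averaged tilt, consider
\[
M_t=\prod_{s<t}\frac{1+\beta_s(A_s-\pi_s)}{1+\beta_s(q_s-\pi_s)}=\prod_{s<t}\{1+b_s(A_s-q_s)\},\qquad b_s=\frac{\beta_s}{1+\beta_s(q_s-\pi_s)} .
\]
Put $x=1+\beta_s(1-\pi_s)$ and $y=1-\beta_s\pi_s$. The envelope gives $x/y\in[1/\Gamma,\Gamma]$, so
\[
|b_s|=\frac{|x-y|}{q_sx+(1-q_s)y}\le\eps .
\]
By (S1), $M_t$ is a positive martingale with $M_1=1$, and $M_t^2\exp\{-\eps^2\sum_{s<t}q_s(1-q_s)\}$ is a supermartingale. Therefore $\E_\QQ(M_{T+1}-1)^2\le e^{\eps^2v}-1$.

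If a martingale starts at zero and has final value $N$ and maximum $N^*$, then $\E N^*\le\|N\|_2$ \citep{dubins1988}. Indeed, integrating Doob's maximal inequality gives $\E(N^*)^2\le2\E(N^*N)$, and so $\E N^*=\E(N^*-N)\le\|N^*-N\|_2\le\|N\|_2$.

By Lemma~\ref{lem:transfer}, passing from the true tilt to the averaged tilt changes the value by at most $\E_\QQ\max_t(1-M_t)$. Passing in the other direction changes it by at most $\E_\QQ(1-1/\max_tM_t)\le\E_\QQ\max_t(M_t-1)$. Lemmas~\ref{lem:equiv} and \ref{lem:solve} now give
\[
|\psi^+-\Psi^+|\le\min\big\{1,(e^{\eps^2v}-1)^{1/2}\big\}\le\eps\sqrt{v/\log2}\le1.21\,\eps\sqrt v .
\]
Here we used $e^z-1\le z/\log2$ for $0\le z\le\log2$. One may always take $v=T/4$. \qed

\subsection{Proof of Theorem~\ref{thm:joint}}

Fix $\kappa>0$, and call the two terms in \eqref{eq:eta} $\eta_1$ and $\eta_2$. It suffices to prove the theorem with $\eta_1+\eta_2$ in place of $\eta$. Let $\tau$ be the first $t\le T$ at which $\sum_{s<t}\pi_s(1-\pi_s)\ge\kappa$, and let $\tau=T+1$ if there is none. Call a mechanism \emph{delayed} if $e_t=\pi_t$ for $t<\tau$.

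\emph{Step 1: delaying a mechanism.} Take a mechanism and an increment $\delta_j$. Apply Lemma~\ref{lem:transfer} to the corresponding system, with $c'_t=(a-\pi_t)1(t\ge\tau)$. Setting $\beta_t=0$ for $t<\tau$ turns the result into a system with the true tilt. The construction in Lemma~\ref{lem:equiv} then gives a delayed mechanism that obeys the same envelope. Its effect at $\delta_j$ differs from the original effect by at most
\[
1-\E_\QQ\min_t\prod_{s<t\wedge\tau}\{1+\beta_s(A_s-\pi_s)\}\le\eps\,\E_\QQ\sum_{s<\tau}|A_s-\pi_s|\le\eta_1 .
\]
The last inequality holds because $\sum_{s<\tau}\pi_s(1-\pi_s)\le\kappa+1/4$ and
\[
\E_\QQ(|A_s-\pi_s|\mid G_s)=\frac{(\delta_j+1)\pi_s(1-\pi_s)}{\delta_j\pi_s+1-\pi_s}\le(B+1)\pi_s(1-\pi_s).
\]

\emph{Step 2: recognizing the increment.} Put $\theta_j=\log\delta_j$ and
\[
\Lambda(\theta)=\sum_{s<\tau}\{\theta A_s-\log(e^\theta\pi_s+1-\pi_s)\}.
\]
Let $\widehat\jmath$ be the smallest index that maximizes $\Lambda(\theta_j)$. It is a function of $H_\tau$. For $|\theta|\le\log B$ we have $q_s(1-q_s)\ge\pi_s(1-\pi_s)/B$, so $\Lambda''\le-\kappa/B$ on the event $\{\tau\le T\}$.

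If $\tau\le T$ and $\widehat\jmath\ne j$, concavity gives $\Lambda(\theta_i)\ge\Lambda(\theta_j)$ for a neighbour $i=j\pm1$. At the midpoint $\bar\theta$ of $\theta_i$ and $\theta_j$, strong concavity then gives
\[
\Lambda(\bar\theta)-\Lambda(\theta_j)\ge\kappa\Delta^2/(8B).
\]
The exponential of the left side is a stopped likelihood ratio, with mean one under $P_{\delta_j}$. Markov's inequality, applied for both neighbours, yields
\begin{equation}\label{eq:class}
P_{\delta_j}(\tau\le T,\ \widehat\jmath\ne j)\le\eta_2 .
\end{equation}

\emph{Step 3: gluing.} Let $\PP^1,\dots,\PP^J$ be delayed mechanisms. Define a new mechanism as follows. Generate $H_\tau$ from $P$, with trivial latent variables. If $\tau\le T$, draw a copy of $\Ubar_\tau$ from $\PP^{\widehat\jmath}(\cdot\mid H_\tau)$, use it as the latent variable at time $\tau$, and continue with the kernels of $\PP^{\widehat\jmath}$.

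Every $\PP^j$ has observed law $P$, and hence so does the glued mechanism. It is unconfounded before $\tau$, and from then on it obeys the envelope of $\PP^{\widehat\jmath}$, which is a function of the observed history. It therefore belongs to the sensitivity model.

Because $\PP^j$ is delayed, the density on $G_\tau$ of its interventional law with respect to $\PP^j$ depends only on $H_\tau$. Under any increment $\delta$, then, $H_\tau$ has its $P_\delta$ law, and the law of $\Ubar_\tau$ given $H_\tau$ is unchanged. It follows that the interventional laws of $Z$ under the glued mechanism and under $\PP^j$ agree outside the event $\{\tau\le T,\ \widehat\jmath\ne j\}$. By \eqref{eq:class}, their effects at $\delta_j$ differ by at most $\eta_2$.

\emph{Step 4: conclusion.} Any mechanism can be mixed with the unconfounded one, by including the mixing indicator in $U_1$. This preserves the envelope and mixes the interventional laws. The attainable effects at $\delta_j$ thus form an interval with endpoints $\psi^\pm(\delta_j)$. Choosing one mechanism for each $j$, delaying each and gluing them proves (i).

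For (ii), Step 1 provides delayed mechanisms $\PP^{j,+}$ and $\PP^{j,-}$ whose effects at $\delta_j$ are above $y_j+\eta_2$ and below $y_j-\eta_2$, respectively. For $s\in[-1,1]^J$, let $\PP^j$ be the mixture that puts weight $|s_j|$ on $\PP^{j,\operatorname{sign}s_j}$ and the remaining weight on the unconfounded mechanism. Glue these mixtures, and let $f_j(s)$ be the resulting effect at $\delta_j$ minus $y_j$.

Splitting according to the value of $\widehat\jmath$ shows that each $f_j$ is a sum of continuous piecewise linear functions of single coordinates. By Step 3, $f_j>0$ on the face $s_j=1$ and $f_j<0$ on the face $s_j=-1$. The Poincar\'e--Miranda theorem \citep{kulpa1997} states that continuous functions on a cube with these signs have a common zero. \qed

\subsection{Proof of Proposition~\ref{prop:length}}

If $F$ is nondecreasing with values in $[0,1]$ and $k$ is an increasing bijection of $[0,1]$, then
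\begin{equation}\label{eq:shift}
\|F\circ k-F\|_1\le\sup_r|k(r)-r| .
\end{equation}
This is immediate for $F(r)=1(r>s)$, and it follows in general by integrating over level sets.

By \eqref{eq:k}, $0\le k_t(r)-r\le\eps|q_t-\pi_t|\min(r,1-r)$. With $\Wbar_t$ as in Lemma~\ref{lem:solve}, this gives
\[
0\le\int_0^1V_t-\int_0^1\Wbar_t\le\tfrac12\eps|q_t-\pi_t| .
\]
Also $\int_0^1\Wbar_t=\E_\delta(\int_0^1V_{t+1}\mid H_t)$. Taking expectations and summing over $t$ proves the first claim.

For the second claim, build a system with the averaged tilt. Take $\xi_1$ uniform, choose $\beta_t$ as in Lemma~\ref{lem:solve}(ii), and put $\xi_{t+1}=k_t(\xi_t)$. Draw the covariates from the kernels of $P$, and set $Y=1(\xi_{T+1}>s)$, where $s=P(Y=0\mid H_T,A_T)$. By \eqref{eq:post}, under $\LL_{t+1}$ the variable $\xi_{t+1}$ is uniform given $(H_t,A_t)$, and for $t<T$ also given $H_{t+1}$. Hence (S1)--(S3) hold.

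The value of this system is $\psi_0+\E_\delta(s-r)$, where $r=(k_T\circ\dots\circ k_1)^{-1}(s)$. If $r\le\sigma/2$, then $s-r\ge\sigma/2$. Otherwise all iterates from $r$ to $s$ lie in $[\sigma/2,1-\sigma]$. Since $\beta_t^\pm\ge\eps/\Gamma$ wherever $0<\pi_t<1$, step $t$ adds at least $(\eps/\Gamma)|q_t-\pi_t|\sigma/2$. In both cases $s-r\ge\frac12\sigma\min(1,\eps D/\Gamma)$. By Lemma~\ref{lem:solve}, the value is at most $\Psi^+$. The statements for $\Psi^-$ follow on replacing $Y$ by $1-Y$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

Replacing $Y$ by $1-Y$ replaces $F(r)$ by $1-F(1-r)$, so it suffices to treat $\psi^+$. Note that $\eps\to0$. Write $\Theta_x(r)=\mathcal K\{\mathcal K^{-1}(r)+x\}$.

\medskip\noindent\textbf{Case (a).} By Theorem~\ref{thm:point} we may replace $\psi^+$ by $\Psi^+$. The $L^1$ distance between two quantile functions is the smallest mean absolute difference over all couplings. Two solutions $V,V'$ of the recursion, started from different terminal conditions, therefore satisfy
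\begin{equation}\label{eq:lip}
\|V_t-V'_t\|_1\le(\lambda_t^-)^{-1}\,\E_\delta\big(\|V_{t+1}-V'_{t+1}\|_1\mid H_t\big).
\end{equation}
Since $\lambda_t^-\ge1-\eps|\log\delta|/4$, the product of these factors is bounded by a constant. The same coupling argument and \eqref{eq:shift} give $\|V_{t_0}-V^0_{t_0}\|_1\le\eps(T+1-t_0)/2\to0$.

Let $K_t=k_{t-1}\circ\dots\circ k_1$, with $K_1$ the identity. For the Laplace distribution, $\Theta_x$ is the flow of the Lipschitz vector field $\min(r,1-r)$. Uniformly in $r$,
\[
k_t(r)=r+\eps|q_t-\pi_t|\min(r,1-r)+O(\eps^2|q_t-\pi_t|).
\]
So $K_{t_0}$ is an Euler approximation to this flow over the bounded time $\eps\sum_{t<t_0}|q_t-\pi_t|$, and its error is $O(\eps)$. Hence $K_{t_0}\to\Theta_\mu$ uniformly, in probability.

Define $V'_t=F\circ\Theta_\mu\circ K_t^{-1}$ for $t\le t_0$. The map $K_{t+1}=k_t\circ K_t$ is a function of $H_t$, so $V'$ solves the recursion exactly. By \eqref{eq:shift}, $\E_\delta\|V'_{t_0}-F\|_1\to0$. Assumption~\ref{as:forget} then gives $\E_\delta\|V_{t_0}-V'_{t_0}\|_1\to0$. By \eqref{eq:lip}, $\E\|V_1-F\circ\Theta_\mu\|_1\to0$, as required.

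\medskip\noindent\textbf{Case (b).} \emph{Reduction.} Let $c_t=(a-q_t)1(t<t_0)$. The log ratio of the products $\ell_t$ for this tilt and for the true tilt is
\[
O\{\eps T|\log\delta|+\eps(T+1-t_0)\}=o(1),
\]
uniformly. By Lemmas~\ref{lem:equiv} and \ref{lem:transfer}, $\psi^+$ is within $o(1)$ of the supremum of the values of $c$-systems. All error terms below are uniform over these systems.

Write $\ell=\ell_{t_0}$ and $\LL=\LL_{t_0}$. By (S1), $\E_\QQ\ell^{-1}\le\{1+O(\eps^2)\}^T=O(1)$. The Cauchy--Schwarz inequality gives, for any $R\in[0,1]$ that is a function of $G_{t_0}$,
\begin{equation}\label{eq:contig}
\E_\QQ R\le C(\E_\LL R)^{1/2}.
\end{equation}

Add an independent uniform variable to $G_{t_0}$, and let $\xi$ be the randomized probability integral transform of $1/\ell$ under $\LL$ given $H_{t_0}$. Given $H_{t_0}$, the variable $1/\ell$ is a nonnegative combination of indicators $1(\xi>r)$. By Lemma~\ref{lem:solve}(i) and the ordering of tail integrals,
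\[
\E_\QQ Y=\E_\LL(Y_{t_0}/\ell)\le\E_\LL\{V^0_{t_0}(\xi\mid H_{t_0})/\ell\}=\E_\QQ V^0_{t_0}(\xi\mid H_{t_0}).
\]
By Lemma~\ref{lem:solve}(ii), equality holds for a suitable continuation after $G_{t_0}$. By \eqref{eq:contig} and Assumption~\ref{as:forget}, the right side is $\E_\QQ F(\xi)+o(1)$. It remains to show that, uniformly in $s$,
\begin{equation}\label{eq:np}
\QQ(\xi>s)\le\Phi\{\mu-\Phi^{-1}(s)\}+o(1),
\end{equation}
with equality for one choice of the process up to $G_{t_0}$.

\emph{Upper bound.} Fix $b>0$, and let $\phi$ be the convolution of $x\mapsto(1-bx)_+$ with a smooth, compactly supported probability density. With $N$ standard normal, put $u(v,x)=\E\phi(xe^{-\sqrt vN-v/2})$. Then $u\ge\phi$ and $\partial_vu=\frac12x^2\partial_x^2u\ge0$. Moreover $x^j\partial_x^ju$ is bounded on $x>0$ for $j\le4$.

Let $v_t=\eps^2q_t(1-q_t)$. Taylor expansion, (S1) and $|\beta_t|\le\eps$ give, for $t<t_0$ and $v\ge v_t$,
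\[
\E_\QQ\{u(v-v_t,\ell_{t+1})\mid G_t\}\le u(v,\ell_t)+O(\eps^3).
\]
Start from any $v>\mu^2$, and stop before the first argument would become negative. We have $\sum_{t<t_0}v_t\to\mu^2$ in $P_\delta$-probability, and by \eqref{eq:contig} also in $\QQ$-probability. Stopping therefore occurs with probability $o(1)$. Since $T\eps^3\to0$, it follows that $\E_\QQ\phi(\ell)\le u(v,1)+o(1)$. Letting $v\downarrow\mu^2$ and removing the smoothing gives
\[
\QQ(\xi>s)\le b(1-s)+\E_\QQ(1-b\ell)_+\le b(1-s)+\E(1-be^{-\mu N-\mu^2/2})_++o(1).
\]
Choose $b$ so that the last positive part is nonzero exactly when $N>\Phi^{-1}(s)-\mu$. The right side is then that of \eqref{eq:np}. Uniformity in $s$ follows from monotonicity and the continuity of the limit.

\emph{Attainment.} For $t<t_0$, let $\beta_t=\pm\eps/\Gamma$ with independent fair signs, and let $\beta_t=0$ where $\pi_t\in\{0,1\}$. Draw the covariates from the kernels of $P$. Under $\QQ$ the signs are independent of $H_{t_0}$, so the hypotheses of Lemma~\ref{lem:solve}(ii) on the process hold.

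The difference $\eps^2\sum_{t<t_0}(A_t-q_t)^2-\sum_{t<t_0}v_t$ is a sum of martingale differences with variance at most $\eps^4T$. Hence $\eps^2\sum_{t<t_0}(A_t-q_t)^2\to\mu^2$ in probability. Given $H_{t_0}$, the signs are independent under both $\QQ$ and $\LL$. Their means are $0$ under $\QQ$ and $(\eps/\Gamma)(A_t-q_t)$ under $\LL$. By Lindeberg's theorem, the conditional law of $-\log\ell$ tends in probability to $N(\mu^2/2,\mu^2)$ under $\QQ$, and to $N(-\mu^2/2,\mu^2)$ under $\LL$. Therefore $\xi\leadsto\Phi(N+\mu)$ under $\QQ$, which gives equality in \eqref{eq:np}. \qed

\subsection{Proofs for Section~\ref{sec:est}}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Under the marginal model, $e_t$ is a convex combination of the two values that $e_t^u$ can take. Just before treatment, draw a sign $U'_t$ with the weights of that combination, and treat with the corresponding probability. Let all later kernels ignore the sign. This changes neither the observed nor the interventional law of $Z$.

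Let $\omega(u\mid Z)$ be the conditional law of the signs given $Z$. Then
\begin{equation}\label{eq:constr}
\E\sum_u\omega(u\mid Z)\,g_t(H_t,\overline u_t)(A_t-e_t^u)=0\qquad\text{for all $t$ and $g_t$}.
\end{equation}
Inverse weighting gives $\sum_jw_j\psi(\delta_j)=\E\sum_u\omega(u\mid Z)\varphi_u(Z;\pi,0)$. Conversely, any kernel $\omega$ that satisfies \eqref{eq:constr} defines a permitted mechanism whose confounders are the signs. Hence
\[
S(w)=\sup_\omega\inf_g\E\sum_u\omega(u\mid Z)\varphi_u(Z;\pi,g),
\]
because the infimum is $-\infty$ when \eqref{eq:constr} fails. The kernels form a convex, weak-$*$ compact subset of $L^\infty(P)^{2^T}$, and the objective is affine and continuous in each argument. The minimax theorem of \citet{sion1958} allows us to exchange the supremum and the infimum. Maximizing over $\omega$ pointwise finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
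Condition on the training sample. The denominators in $\varphi_u$ are bounded away from zero for $\pi\in[0,1]^T$. Thus $f$ and its first two derivatives in $\pi$ are uniformly bounded. Expanding around $\widehat\pi$ gives
\[
S_\zeta(\widehat g)=\E f(Z;\widehat\pi,\widehat g)+\sum_t\E\{r_t(\pi_t-\widehat\pi_t)\}+O\Big(\sum_t\|\widehat\pi_t-\pi_t\|^2\Big).
\]
The mean of \eqref{eq:score} consists of the first two terms, with $\widehat r_t$ in place of $r_t$. By the Cauchy--Schwarz inequality it differs from $S_\zeta(\widehat g)$ by $o_P(n^{-1/2})$. The summands are conditionally independent and bounded, and their variance is bounded below. Lyapunov's theorem and the consistency of $\widehat\sigma$ give the normal limit. Coverage follows from $S_\zeta(\widehat g)\ge S(w)$.
\end{proof}

\end{document}
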